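# Failure of Control Band Policies for an Inventory with a Setup Cost and Unknown Demand Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Brownian inventory whose constant drift is unobservable and is learned by Bayesian updating. Stock can be ordered and disposed of at proportional costs, and each order also carries a setup cost. Control bands are the classical solution when the drift is known. Without a setup cost, Federico, Ferrari and Rodosthenous showed that a belief-dependent band is optimal for every two-point prior. We prove that learning and a setup cost together can destroy this structure. For every holding cost in their class and every positive setup cost, no belief-dependent band policy is optimal when the drift takes the values $\pm M$ and $M$ is large. The failure persists for nearby priors and for small disposal setup costs. In the Harrison–Taylor model, with linear holding cost and no backlog, the number of thresholds is unbounded. For fixed cost parameters and any $N$, we construct a prior with $N+1$ atoms at which optimal disposal requires $N+1$ different thresholds.

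## 1. Introduction

The central structural result of Brownian inventory theory is the optimality of control bands: order when the stock is low, dispose when it is high, and do nothing in between. For a known drift, this has been proved with proportional costs [12], with a setup cost for orders [13], and with setup costs in both directions [4, 5, 11].

Federico, Ferrari and Rodosthenous [9] asked what remains of this theory when the demand trend has to be learned. For proportional costs and a two-point prior, they proved that the band survives, with edges that depend on the current belief. Related characterisations without setup costs appear in [2, 6, 8]. Since bands tolerate setup costs and also tolerate learning, one would expect them to tolerate both. This paper shows that they need not.

**The model and the main results.** The inventory is $X_t=x+\mu t+\eta B_t+P^+_t-P^-_t$, where $B$ is a Brownian motion and the drift $\mu$ is unobserved. The processes $P^+$ and $P^-$ are cumulative orders and disposals. To the discounted cost of [9] we add a charge $K>0$ per order. A band policy may depend on the belief in any way, and it is called optimal if it is optimal from every initial state. We prove two results.

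(a) *Failure for every holding cost of [9]* (Theorem 5.3). Fix such a cost, for instance a quadratic one, and any positive values of the other parameters. If $\mu\in\{-M,M\}$ and $M$ is large, no band policy is optimal. Together with [9], this gives a dichotomy: bands are optimal for all two-point priors if and only if $K=0$. The failure extends to nearby priors and to small setup costs for disposal.

(b) *Arbitrarily many thresholds* (Theorem 6.3). In the model of Harrison and Taylor [13], a known drift calls for one disposal threshold. We fix any cost parameters for which the holding cost rate exceeds the interest on the unit disposal cost. By choosing only the prior, we obtain any number of disposal thresholds at a single belief. After rescaling, all but the lowest can be placed near prescribed points of an interval.

These results concern the form of optimal policies; we do not claim that bands lose much in cost. Our priors charge drifts of both signs. Priors of one sign, and comparable setup costs in the two directions, remain open.

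**Approach and relation to earlier work.** With a setup cost, stock also buys the time needed to learn how large the next order should be. This benefit need not be concave in the stock, in the spirit of the nonconcavity in the value of information found by Radner and Stiglitz [16].

For (a), the symmetric prior makes the uncontrolled state move along straight lines, a reduction also used in [8, 9]. Near the belief $1/2$ it pays to postpone an order, as in the choice between projects in [7]. This forces one of the lines to touch the ordering region without entering its interior. If a band were optimal, the value function would have a concave kink along that line. We show that a single disposal boundary cannot absorb such a kink. No regularity of the free boundaries is assumed.

For (b), we add rare scenarios of high demand. Each is recognised, with the confidence needed for a large order, once a specific amount of stock has been consumed. The problem then converges to a family of nested tests of power one (cf. [14]). A maximal inequality turns this limit into an exact statement about the policy.

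Optimal policies more complicated than bands are known in periodic-review cash balance problems, even with a known demand law [3, 15]. In our examples the complication is caused by learning. The ordering side keeps its $(s,S)$ form (Proposition 3.2), by Scarf's $K$-convexity argument [17]. Impulse control with partially observed compound Poisson demand is studied in [1]. Continuation sets with several components are exhibited numerically in [10], for a stopping problem with unknown drift.

**Outline.** Section 2 formulates the problem, and Section 3 collects properties of the value function. Section 4 derives a necessary condition for the optimality of bands, and Section 5 shows that it is violated. Section 6 treats the Harrison–Taylor model.

## 2. Problem Formulation and Band Policies

Let $S$ be the coordinate process on the space of continuous paths starting at zero, with its right-continuous natural filtration. Under $\mathsf P^\mu$ it is a Brownian motion with drift $\mu$ and volatility $\eta$. A *prior* is a compactly supported probability measure $\nu$ on $\mathbb R$, and $\mathsf P^\nu:=\int\mathsf P^\mu\,\nu(d\mu)$.

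A *control* is an adapted, right-continuous process $P$ of locally bounded variation, with $P_{0-}=0$ and minimal decomposition $P^+-P^-$. We require $P^+$ to be a step function, with $N^+_t<\infty$ jumps on $[0,t]$. The inventory is $X=x+S+P$, and the cost is
$$
\mathsf E^\nu\int_{[0,\infty)}e^{-\rho t}\big(C(X_t)\,dt+K\,dN^+_t+k^+dP^+_t+k^-dP^-_t\big).
$$

**Assumption 2.1.** The constants $\rho,\eta,K,k^\pm$ are positive, and one of the following holds.

- **(A)** $C:\mathbb R\to[0,\infty)$ is convex, of polynomial growth, and has a locally Lipschitz derivative. Moreover $C'(\pm\infty)=\pm\infty$, and $|C'|+C''\le\alpha(1+C)$ a.e. for some $\alpha>0$.
- **(B)** Controls must keep $X\ge0$, and $C(x)=(b+\rho k^-)x$ for some $b>0$.

Case (A) contains all costs allowed by [9, Assumption 2.1]. Case (B) is the model with a fixed ordering charge in [13].

### 2.1. Normalisation and dynamic programming

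We rescale space so that $\eta=1$. For a control of finite cost, integration by parts gives
$$
\int_{[0,\infty)}e^{-\rho t}dP_t=\rho\int_0^\infty e^{-\rho t}(X_t-x-S_t)\,dt. \tag{2.1}
$$
Hence, up to a term that does not depend on the control, we may replace $(C,k^+,k^-)$ by $(C-\rho k^-x,\kappa,0)$, where $\kappa:=k^++k^-$. From now on,
$$
J(x,\nu;P):=\mathsf E^\nu\int_{[0,\infty)}e^{-\rho t}\big(C(X_t)\,dt+K\,dN^+_t+\kappa\,dP_t^+\big),\qquad V:=\inf_PJ .
$$
In case (B), now $C(x)=bx$. In case (A), we translate $x$ and subtract a constant so that $\min C=C(0)=0$. The new cost still satisfies (A), and therefore
$$
1+C(x+z)\le e^{\alpha|z|}\big(1+C(x)\big). \tag{2.2}
$$
In particular, $V$ is locally Lipschitz in $x$ in case (A).

Disposal is now free, so $V$ is nonincreasing in $x$. It is concave in $\nu$ and satisfies
$$
V(x,\nu)\le\mathcal MV(x,\nu):=K+\inf_{y\ge x}\big\{V(y,\nu)+\kappa(y-x)\big\}.
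$$
We write $v_\mu:=V(\cdot,\delta_\mu)$.

Set $h_\nu(t,s):=\int e^{\mu s-\mu^2t/2}\nu(d\mu)$ and $\nu_{t,s}(d\mu):=e^{\mu s-\mu^2t/2}\nu(d\mu)/h_\nu(t,s)$. The posterior is $\nu_t=\nu_{t,S_t}$, and it does not depend on the control. We use the standard dynamic programming principle: for a bounded stopping time $\theta$,
$$
V(x,\nu)=\inf_P\mathsf E^\nu\big[\text{discounted cost on }[0,\theta]+e^{-\rho\theta}V(X_\theta,\nu_\theta)\big].
$$

### 2.2. Band policies

**Definition 2.2.** A *band policy* for $\nu$ consists of extended real functions $d(t,s)<u(t,s)$, together with a control for each initial state $(x,\nu_{t,s})$, such that:

1. $P_r=0$ whenever $d<x+S_{r'}<u$ for all $r'\le r$, with $d,u$ evaluated at $(t+r',s+S_{r'})$;
2. if $x<d(t,s)$, an order is placed at time zero;
3. if $x>u(t,s)$, the stock is reduced at time zero to a level that does not depend on $x$.

The policy is *optimal* if each of these controls is optimal.

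Define the ordering region $\mathcal O:=\{V=\mathcal MV\}$ and the set
$$
\mathcal C:=\big\{(x,\nu)\notin\mathcal O:\ V(y,\nu)<V(x,\nu)\text{ for some }y>x\big\}.
$$

**Lemma 2.3.** *Assume (A), and suppose that a band policy for $\nu$ is optimal. Let $\nu'=\nu_{t,s}$, and let $\theta$ be a bounded stopping time such that $(x+S_r,\nu'_r)\in\mathcal C$ for $r\le\theta$. Then*
$$
V(x,\nu')=\mathsf E^{\nu'}\Big[\int_0^\theta e^{-\rho r}C(x+S_r)\,dr+e^{-\rho\theta}V(x+S_\theta,\nu'_\theta)\Big]. \tag{2.3}
$$

*Proof.* By optimality and continuity in $x$, property 2 gives $V=\mathcal MV$ for $x\le d$. Property 3 makes $V$ constant on $[u,\infty)$. Thus $d<x<u$ on $\mathcal C$, and the optimal control is idle on $[0,\theta]$. Dynamic programming gives (2.3). ∎

## 3. Preliminary Properties of the Value Function

**Lemma 3.1.** *Consider priors supported in $[-\bar\mu,\bar\mu]$, with $\bar\mu\ge1$. There is a constant $\bar B$, bounded by a polynomial in $\bar\mu$, such that:*

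- *(i) $|V(x,\nu)-\kappa x^-|\le\bar B$;*
- *(ii) $V$ is weakly continuous in $\nu$, locally uniformly in $x$;*
- *(iii) if $\nu(\{\mu\})\ge1-\varphi$ with $\varphi\in[0,1]$, then $V(x,\nu)\le v_\mu(x)+5\sqrt\varphi\,(\bar B+\kappa x^-)$.*

*Proof of (i).* For the upper bound in case (A), move to $0$ and never act again. In case (B), move to $1$ and return there whenever $X$ leaves $(0,2)$. The lower bound follows from $V\ge0$, from (2.1), and from the fact that $C(x)+\rho\kappa x$ is bounded below.

*Proof of (ii).* The density of $\mathsf P^\nu$ with respect to $\mathsf P^{\nu'}$ up to time $t$ is $(h_\nu/h_{\nu'})(t,S_t)$. Let $\zeta$ be the first time it reaches $1+\delta$. Use a nearly optimal control for $\nu'$ up to $\zeta\wedge n$, and note that $V(\cdot,\nu_t)\le V(\cdot,\nu'_t)+2\bar B$. All costs are nonnegative, so letting $n\to\infty$ gives
$$
V(x,\nu)\le(1+\delta)V(x,\nu')+2\bar B\,\mathsf E^\nu[e^{-\rho\zeta}]. \tag{3.1}
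$$
If $\nu$ and $\nu'$ tend to a common limit, then $h_\nu/h_{\nu'}\to1$ locally uniformly, and the last expectation tends to zero.

*Proof of (iii).* Take $\nu'=\delta_\mu$ and $\delta=\sqrt\varphi$ in (3.1). We have
$$
(1+\delta)\mathsf P^\mu(\zeta<\infty)=\mathsf P^\nu(\zeta<\infty)\le\mathsf P^\mu(\zeta<\infty)+\varphi,
$$
so $\mathsf P^\nu(\zeta<\infty)\le2\sqrt\varphi$. ∎

**Proposition 3.2.** *Assume (A).*

- *(i) $V$ is the limit, as $k\to\infty$, of the values obtained by acting only at the times $i2^{-k}\le k$, $i=0,1,\dots$*
- *(ii) $V(\cdot,\nu)$ is $K$-convex: for $x<y$ and $\lambda\in[0,1]$,*
$$V((1-\lambda)x+\lambda y,\nu)\le(1-\lambda)V(x,\nu)+\lambda\big(V(y,\nu)+K\big).$$
- *(iii) If $(x,\nu)\in\mathcal O$, then $x\le0$. Moreover, every $x'<x$ satisfies $(x',\nu)\in\mathcal O$ and $V(x',\nu)+\kappa x'=V(x,\nu)+\kappa x$.*
- *(iv) For fixed $\mu_0,\mu_1$, the map $(x,\pi)\mapsto V(x,(1-\pi)\delta_{\mu_0}+\pi\delta_{\mu_1})$ is locally semiconcave on $\mathbb R\times(0,1)$.*

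*Proof of (i).* Given a control of finite cost, clip it to $[-n,n]$ and freeze it after time $n$. This does not increase the ordering costs. Before time $n$, the new holding cost is at most $C(X)+C(x+S)$ by convexity. After time $n$, its contribution vanishes as $n\to\infty$ by polynomial growth. So the holding costs converge.

Next, sample the bounded control on a dyadic grid. This only delays, merges or reduces orders. The holding costs converge by dominated convergence.

*Proof of (ii).* We use backward induction in the problems of (i). The cost after the last action time is convex. Expectations, discounting and the addition of convex functions preserve $K$-convexity.

Free disposal, $f\mapsto\min_{z\le\,\cdot}f(z)$, also preserves it. Indeed, the minimisers for $x<y$ can be chosen with $z_x\le z_y$, and $(1-\lambda)z_x+\lambda z_y$ is feasible at $(1-\lambda)x+\lambda y$.

Finally, Scarf's lemma [17] states that $\min\{f,\mathcal Mf\}$ is $K$-convex if $f$ is continuous and $K$-convex and $f(x)+\kappa x\to\infty$ as $|x|\to\infty$. Continuity follows here from (2.2), and the growth condition from the superlinearity of $C$.

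*Proof of (iii).* Let $H(z):=V(z,\nu)+\kappa z$. If $(x,\nu)\in\mathcal O$, then $H(x)=K+H(y)$ for some $y>x$. Applying (ii) to $x'<x<y$ gives $H(x')\ge H(x)$. The inequality $V\le\mathcal MV$ gives the reverse. This proves the second claim.

Now let $0<x<y$, let $P$ be a control from $y$, and set $\theta:=1\wedge\inf\{t:x+S_t=0\}$. Starting from $x$, stay idle until $\theta\wedge\inf\{t:y+P_t\le x\}$, and then join the path $y+S+P$. This does not increase the holding cost. Joining requires an order only at time $\theta$, of size at most $y-x+P^+_\theta$. Hence
$$
V(x,\nu)\le V(y,\nu)+\kappa(y-x)+K\,\mathsf E^\nu[e^{-\rho\theta}].
$$
As $\theta>0$ does not depend on $y$, we get $(x,\nu)\notin\mathcal O$.

*Proof of (iv).* On a compact set of pairs $(x,\pi)$, we may restrict attention to controls whose costs under both drifts are uniformly bounded, by (2.2). By (A), their first two derivatives in $x$ are then uniformly bounded too. Since $J$ is affine in $\pi$, the function $V$ is locally the infimum of a family bounded in $C^{1,1}$. ∎

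## 4. A Necessary Condition for the Optimality of Bands

In this section and the next, we assume (A) and take $\mu\in\{-M,M\}$. We parametrise the beliefs by
$$
\nu^s:=\frac{e^{Ms}\delta_M+e^{-Ms}\delta_{-M}}{2\cosh(Ms)},\qquad s\in\mathbb R .
$$
Starting from $\nu^s$, the posterior is $\nu^{s+S_t}$. Thus $p:=x-s$ changes only when the manager acts. Set
$$
U(s,p):=V(s+p,\nu^s),\qquad \mathcal L:=\tfrac12\partial_{ss}+M\tanh(Ms)\,\partial_s-\rho,
$$
and regard $\mathcal O$ and $\mathcal C$ as sets of pairs $(s,p)$.

Since waiting is always allowed,
$$
m_p:=\mathcal LU(\cdot,p)+C(\cdot+p)\ge0 \tag{4.1}
$$
in the sense of distributions. Together with semiconcavity, this gives $U(\cdot,p)\in W^{2,\infty}_{\rm loc}$, with bounds locally uniform in $p$.

Let $q(s):=\inf\{p:U(s,p)=U(s,\infty)\}$, which lies in $(-\infty,\infty]$ by Lemma 3.1(i). The set $\{p<q(s)\}$ is open. It contains the closed set $\mathcal O$, because $\mathcal MV=V+K$ where $p\ge q(s)$. Moreover $\mathcal C=\{p<q(s)\}\setminus\mathcal O$.

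By Lemma 2.3, the existence of an optimal band policy implies that
$$
\text{for every }p,\qquad m_p=0\ \text{ a.e. on }\{s:(s,p)\in\mathcal C\}. \tag{4.2}
$$
This is the only consequence of the band structure that we use.

**Lemma 4.1.** *Assume (4.2). For every $p$ and a.e. $s$ with $q(s)\le p$,*
$$
m_p(s)\le C(s+p)-C(s+q(s)).
$$
*In particular, $m_p=0$ a.e. on $\{s:\ s+p\le0,\ (s,p)\notin\mathcal O\}$.*

*Proof.* Let $\bar s$ be a Lebesgue point of $m_p$ with $\bar q:=q(\bar s)\le p$. Suppose that
$$
\gamma:=m_p(\bar s)-C(\bar s+p)+C(\bar s+\bar q)>0 .
$$
For $r<\bar q$, put $D:=U(\cdot,r)-U(\cdot,p)\ge0$. As $r\uparrow\bar q$ we have $D(\bar s)\to0$. Since $D\ge0$ and $D''$ is locally bounded uniformly in $r$, also $D'(\bar s)\to0$.

A neighbourhood of $(\bar s,\bar q)$ misses $\mathcal O$. There, on the open set $\{s:r<q(s)\}$, (4.2) gives $\mathcal LD=C(\cdot+p)-C(\cdot+r)-m_p$. We can therefore fix $h>0$ such that, for all $r$ close to $\bar q$,
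$$
D''\le-\gamma+2|m_p-m_p(\bar s)|\quad\text{a.e. on }[\bar s-h,\bar s+h]\cap\{r<q\}.
$$
We also take $h$ so small that $\int_{\bar s-t}^{\bar s+t}|m_p-m_p(\bar s)|\le\gamma t/8$ for $t\le h$.

Suppose that the component of $\{r<q\}$ containing $\bar s$ has an endpoint $e$ with $|e-\bar s|\le h$. Then $D(e)=0$, and hence $D'(e)=0$. Taylor's formula gives
$$
D(\bar s)=\int_{\bar s}^e(\sigma-\bar s)D''(\sigma)\,d\sigma\le-\tfrac\gamma4(e-\bar s)^2<0,
$$
which is impossible. So the component contains $[\bar s-h,\bar s+h]$, and
$$
-2D(\bar s)\le\int_{\bar s-h}^{\bar s+h}\big(h-|\sigma-\bar s|\big)D''(\sigma)\,d\sigma\le-\tfrac34\gamma h^2 .
$$
This contradicts $D(\bar s)\to0$.

The last claim follows from (4.1) and (4.2), because $C$ is nonincreasing on $(-\infty,0]$. ∎

**Proposition 4.2.** *Assume (4.2). If $(s_1,p_0)\in\mathcal O$ and $s_0<s_1$, then $(s_0,p_0)\in\mathcal O$.*

*Proof.* Suppose that $(s_0,p_0)\notin\mathcal O$, and let
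$$
p^*:=\sup\{p:\ (s,p)\in\mathcal O\text{ for some }s\ge s_0\}\ge p_0 .
$$
The set $\mathcal O$ is closed and lies in $\{s+p\le0\}$, so the supremum is attained at some point $(s^*,p^*)$. Proposition 3.2(iii) gives $s^*>s_0$. No line $p>p^*$ meets $\mathcal O$ for $s\ge s_0$. Letting $p\downarrow p^*$ in (4.2), we obtain
$$
m_{p^*}=0\quad\text{a.e. on }\{s>s_0:\ p^*<q(s)\}. \tag{4.3}
$$
This set contains a neighbourhood of $s^*$. For small $\delta>0$, put $p_\pm:=p^*\pm\delta$ and
$$
\Gamma:=U(\cdot,p_-)+U(\cdot,p_+)-2U(\cdot,p^*).
$$

*Step 1. There is $c>0$ such that $\Gamma(s^*)\le-c\delta$.* Let $H(p):=U(s^*,p)+\kappa p$, and let $\bar p$ minimise $H$ on $[p^*,\infty)$. Then $H(p^*)=K+H(\bar p)$, so $\bar p>p^*$. A semiconcave function is differentiable at an interior minimum, and thus $U_p(s^*,\bar p)=-\kappa<0$. By minimality, $(s^*,\bar p)\notin\mathcal O$. Hence $(s^*,\bar p)\in\mathcal C$. It follows that $m_{\bar p}=m_{p^*}=0$ on a bounded open interval $I\ni s^*$ that does not depend on $\delta$.

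With $\lambda:=\delta/(\bar p-p^*)$, define
$$
G:=(1-\lambda)U(\cdot,p^*)+\lambda\big(U(\cdot,\bar p)+K\big)-U(\cdot,p_+).
$$
By $K$-convexity, $G\ge0$. By (4.1) and the convexity of $C$, we have $\mathcal LG\le-\lambda\rho K$ on $I$. Dynkin's formula gives $G(s^*)\ge c\delta$. Now $G(s^*)=H(p^*)-H(p_+)$, and $H(p_-)=H(p^*)$ by Proposition 3.2(iii). Hence $\Gamma(s^*)=-G(s^*)$.

*Step 2. $\mathcal L\Gamma\ge-O(\delta^2)$, locally uniformly on $(s_0,\infty)$.* Second differences of $C$ are $O(\delta^2)$, so it suffices to show that
$$
m_{p_-}+m_{p_+}-2m_{p^*}\ge0\quad\text{a.e. on }(s_0,\infty). \tag{4.4}
$$
This is clear where $m_{p^*}=0$. By (4.3), we may assume that $m_{p^*}(s)>0$ and $q(s)\le p^*$.

For $r<r'$, the function $U(\cdot,r)-U(\cdot,r')$ vanishes on $\{q\le r\}$, and so do its first two derivatives almost everywhere there. Hence
$$
m_{r'}-m_r=C(\cdot+r')-C(\cdot+r)\quad\text{a.e. on }\{q\le r\}.
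$$
If $q(s)\le p_-$, then (4.4) follows from the convexity of $C$. If $p_-<q(s)\le p^*$, then Lemma 4.1 and convexity give
$$
0<m_{p^*}(s)\le C(s+p^*)-C(s+q(s))\le C(s+p_+)-C(s+p^*)=m_{p_+}(s)-m_{p^*}(s).
$$
Since $m_{p_-}\ge0$, (4.4) follows again.

*Step 3. There is $\beta>s^*$ with $q(\beta)\le p^*$.* Otherwise $m_{p^*}=0$ on $(s^*,\infty)$. The function $D:=U(\cdot,p^*-1)-U(\cdot,p^*)$ takes values in $[0,K+\kappa]$, and it would satisfy
$$
\mathcal LD(s)\ge C(s+p^*)-C(s+p^*-1)\to\infty\quad\text{as }s\to\infty .
$$
The drift of $\mathcal L$ is bounded, so this contradicts Dynkin's formula on $(s-1,s+1)$ for large $s$.

*Step 4. Conclusion.* We have $\Gamma(\beta)=U(\beta,p_-)-U(\beta,p^*)\ge0$. By semiconcavity, $\Gamma(\beta+1)\le O(\delta^2)$. Apply Dynkin's formula on $(s^*,\beta+1)$, starting from $\beta$. With constants $c_1,c_2>0$ that do not depend on $\delta$, Steps 1 and 2 give
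$$
0\le\Gamma(\beta)\le c_1\Gamma(s^*)+c_2\Gamma(\beta+1)+O(\delta^2)\le-c_1c\,\delta+O(\delta^2).
$$
This is false for small $\delta$. ∎

## 5. Failure of Bands for General Holding Costs

Let $R=R_M>0$ solve $C(-R)=M^{5/4}$. Then $R\to\infty$ and $R=O(M^{5/4})$ as $M\to\infty$. We show that the line $p=-R$ violates Proposition 4.2.

**Lemma 5.1.** *For large $M$, $(0,-R)\notin\mathcal O$.*

*Proof.* Put $H_\pm(z):=v_{\pm M}(z)+\kappa z$ and $\underline H_\pm:=\inf_{z\ge-R}H_\pm(z)$. Suppose that $(0,-R)\in\mathcal O$ along a sequence $M\to\infty$, and let $y$ attain the infimum in $\mathcal MV(-R,\nu^0)$.

*Step 1. The level $y$ nearly minimises both $H_+$ and $H_-$.* Starting from $(-R,\nu^0)$, wait until $|S|=M^{-1/2}$. The expected waiting time is at most $M^{-3/2}$, so by (2.2) the holding cost incurred is $o(1)$. Each exit point has probability $1/2$. At the exit, the less likely drift has posterior mass at most $e^{-2\sqrt M}$. Lemma 3.1(iii) therefore gives
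$$
V(-R,\nu^0)-\kappa R\le K+\tfrac12(\underline H_++\underline H_-)+o(1).
$$
By concavity in the prior, the left side is at least $K+\frac12(H_+(y)+H_-(y))$. Hence
$$
H_\pm(y)=\underline H_\pm+o(1). \tag{5.1}
$$

*Step 2. The drift $+M$ forces $y$ to be very negative.* Given a control from $y$, start from $y-1$ and copy it, omitting the first unit of disposal. As long as the two paths differ, the lower one is at least $y-1+S$. Consequently,
$$
v_M(y-1)-v_M(y)\le\mathsf E^M\int_0^\infty\big(C'(y-1+S_t)\big)^-dt\le\frac{c_0}M\big(1+C(y\wedge0)\big).
$$
The last step uses (A), (2.2) and the occupation density $M^{-1}e^{-2Mz^-}$ of $S$.

Let $c_1:=\kappa/(4c_0)$. If $C(y\wedge0)\le c_1M$, then for large $M$ we have $y-1\ge-R$ by (2.2), and $H_+(y-1)\le H_+(y)-\kappa/2$. This contradicts (5.1). Therefore $y<0$ and $C(y)>c_1M$.

*Step 3. Such a level is bad under the drift $-M$.* By (2.1),
$$
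\widehat H(z):=H_-(z)-\frac{\kappa M}\rho=\inf_P\mathsf E^{-M}\int_{[0,\infty)}e^{-\rho t}\Big(\big(C(X_t)+\rho\kappa X_t\big)dt+K\,dN^+_t+\kappa\,dP^-_t\Big).
$$
Let $\hat h:=\inf_{\mathbb R}\widehat H$. Start from $z>0$ and order $z$ units whenever the stock reaches zero. For fixed $z$, this costs at most $(1+o(1))KM/(\rho z)+O(1)$. Since $z$ is arbitrary, $\hat h\le o(M)$. By Step 2, (2.2) and superlinearity, it follows that for large $M$
$$
C(x)+\rho\kappa x\ge\rho(\hat h+K)\qquad\text{for all }x\le y+1 .
$$

Now start from any $z\le y$. Let $\tau$ be the time of the first order, and let $\theta$ be the time at which $S$ hits $1$. Before $\tau\wedge\theta$ we have $X\le y+1$. So the cost of any control is at least
$$
\mathsf E^{-M}\Big[\int_0^{\tau\wedge\theta}\!e^{-\rho t}\rho(\hat h+K)\,dt+e^{-\rho(\tau\wedge\theta)}\big(\hat h+K\mathbf 1_{\{\tau\le\theta\}}\big)\Big]\ge\hat h+K(1-e^{-2M}).
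$$
Thus the infimum of $H_-$ over $\mathbb R$ is approached only on $(y,\infty)$, and it equals $\underline H_-$. Moreover $H_-(y)\ge\underline H_-+K/2$, which contradicts (5.1). ∎

**Lemma 5.2.** *For large $M$, (4.2) implies that $(s,-R)\in\mathcal O$ for some $s>0$.*

*Proof.* Suppose not. Then Lemma 4.1 gives $m_{-R}=0$ on $(0,R)$. The function $D:=U(\cdot,-R)-U(\cdot,1-R)$ takes values in $[0,K+\kappa]$. On $(0,R-1)$ it satisfies $\mathcal LD\le-g$, where $g(s):=(C'(s+1-R))^-$. Note that $g$ is nonincreasing and vanishes beyond $R-1$.

Under $\mathsf P^{\nu^1}$, with probability tending to one, $0<1+S_t\le2+2Mt$ for all $t$. Dynkin's formula from $s=1$ therefore gives
$$
K+\kappa\ge\tfrac12e^{-\rho}\int_0^1g(2+2Mt)\,dt .
$$
If $3+2M\le R/2$, the integral is at least $|C'(-R/2)|$. Otherwise, by convexity and (2.2), it is at least
$$
\frac{C(3-R)-C(-R/2)}{2M}\ge\frac{C(3-R)}{6M}\ge\frac{e^{-3\alpha}M^{5/4}-1}{6M}.
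$$
Both bounds tend to infinity, a contradiction. ∎

**Theorem 5.3.** *Assume (A). There is $M_0$, depending on the data of the problem, such that the following hold for every $M\ge M_0$.*

- *(i) No band policy is optimal for a prior whose support is $\{-M,M\}$.*
- *(ii) Fix $\bar\mu\ge M$. The same is true for every prior on $[-\bar\mu,\bar\mu]$ in some weak neighbourhood of $\frac12(\delta_{-M}+\delta_M)$. For these priors, it remains true if each disposal carries a sufficiently small setup cost $K^->0$.*

*Proof of (i).* For large $M$, Lemmas 5.1 and 5.2 and Proposition 4.2 show that (4.2) is false.

*Proof of (ii).* Suppose that band policies are optimal for priors $\nu^{(n)}\to\nu^0$ and disposal setup costs $0\le K^-_n\to0$. Let $V_n$ be the corresponding normalised value functions. Lemmas 2.3 and 3.1 hold for $V_n$ with the same proofs, uniformly in $n$.

By Proposition 3.2(i), $V_n\to V$ pointwise. By (2.2) and (3.1), the convergence is locally uniform in $(x,\nu)$. Hence so is the convergence $\mathcal MV_n\to\mathcal MV$.

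Let $I$ be a compact interval with $I\times\{p\}\subset\mathcal C$. For large $n$, all states $(s+p,\nu^{(n)}_{t,s})$ with $(t,s)\in[1,2]\times I$ belong to the set $\mathcal C$ of the $n$-th problem. Apply (2.3) from $t=1$ until the exit from this rectangle, and let $n\to\infty$. This gives $m_p=0$ on $I$. So (4.2) holds for the limit problem, a contradiction. ∎

**Remark 5.4.** Part (ii) includes asymmetric two-point priors and priors with smooth densities. With a quadratic $C$ and a small $K^->0$, it also includes cost data for which [5] proves that a band is optimal under every known drift.

## 6. Arbitrarily Many Thresholds in the Harrison–Taylor Model

We now assume (B). The parameters $K,\kappa,b,\rho$ are fixed, and $M\to\infty$. Put
$$
\ell:=\frac{\log M}M,\qquad \varepsilon:=\frac{\log M}{M^3}.
$$
Fix numbers $\frac32=\xi_0<\xi_1<\dots<\xi_N\le\frac74$, and set $\xi_{N+1}:=2$. For $1\le j\le N$, choose $a_j>0$ with
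$$
\frac{7a_j}{(1+a_j)^2}=\xi_j .
$$
For $w\in(0,\infty)^N$, consider the prior
$$
\nu_M^w\ \propto\ \delta_M+\varepsilon\sum_{j=1}^Nw_j\,\delta_{-a_jM}.
$$
The index $0$ refers to the drift $M$, and the index $j\ge1$ to the drift $-a_jM$. We write $\mathsf P_i$, $\mathsf E_i$ and $v_i$ accordingly.

Let $L^j$ be the density process of $\mathsf P_j$ with respect to $\mathsf P_0$. Under $\mathsf P_j$, at the times $t=rM^{-2}\log M$,
$$
\frac{S_t}\ell\to-a_jr,\qquad \frac{\log L^i_t}{\log M}\to\frac{(1+a_j)^2-(a_i-a_j)^2}2\,r, \tag{6.1}
$$
in probability and locally uniformly in $r$. In particular, $L^j$ reaches $M^{7/2}$ when $S$ is close to $-\xi_j\ell$.

### 6.1. Known drift

We recall the solution of [13] in a convenient form. For a drift $\mu$, let $\lambda_\pm:=\mu\pm\sqrt{\mu^2+2\rho}$, and define $\psi$ by
$$
\psi(0)=0,\qquad\psi'(r)=2b\,\frac{e^{\lambda_+r}-e^{\lambda_-r}}{\lambda_+-\lambda_-}.
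$$
Define $0<y<u$ by $\int_0^u(\psi-\kappa)^+=K$ and $\psi(u-y)=\kappa$. Set
$$
v(x):=\frac{bu}\rho+\int_0^{(u-x)^+}\psi(r)\,dr,\qquad H(x):=v(x)+\kappa x .
$$
Then $v$ is convex, nonincreasing and of class $C^2$, and
$$
\tfrac12v''+\mu v'-\rho v+bx=b(x-u)^+ .
$$
Moreover, $H$ is minimal at $y$ and $H(0)=K+H(y)$.

By Itô's formula, the *regret* $J(x,\delta_\mu;P)-v(x)$ is the expected discounted sum of three nonnegative terms:

- a *holding term* $b(X_t-u)^+dt$;
- an *order term* $K+H(X_\tau)-H(X_{\tau-})$ at each order time $\tau$;
- a *disposal term*, equal to the increase of $v(X)$ caused by $P^-$.

All three vanish if one orders $y$ at zero and disposes of everything above $u$. Hence $v=v_\mu$.

We need the following estimates, for $j\ge1$:
$$
u_0=\big(\tfrac32+o(1)\big)\ell,\qquad 0\le v_0-v_0(u_0)\le K+\kappa u_0, \tag{6.2}
$$
$$
y_j\asymp\sqrt M,\qquad H_j'\ge-cM^{-1/2}\ \text{ on }[0,\infty),\qquad |H_j'|\le cM^{-1/2}\ \text{ on }[0,\max_iy_i]. \tag{6.3}
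$$
For (6.2), note that $\int_0^{\xi\ell}\psi_0=M^{2\xi-3+o(1)}$ for $\xi>0$. For (6.3), note that $\psi_j(Mr)\to(b/\rho)(e^{\rho r/a_j}-1)$. Thus $\bar r:=u_j-y_j\asymp M$, and $\psi_j'\asymp1/M$ on $[\bar r/2,2\bar r]$. This gives $K\asymp y_j^2/M$, and the bounds on $H_j'=\kappa-\psi_j((u_j-\cdot)^+)$ follow.

### 6.2. The limiting testing problem

Let $r_i(P)$ be the regret under $\mathsf P_i$, starting from $x=\xi\ell$. Set
$$
\mathcal R_M(\xi,w):=\inf_P\Big\{\varepsilon^{-1}r_0(P)+\sum_jw_jr_j(P)\Big\},
$$
so that
$$
\Big(1+\varepsilon\sum_jw_j\Big)V(\xi\ell,\nu^w_M)=v_0(\xi\ell)+\varepsilon\sum_jw_jv_j(\xi\ell)+\varepsilon\mathcal R_M(\xi,w). \tag{6.4}
$$

The rescaled process $\widehat S_t:=MS_{t/M^2}$ is a Brownian motion with drift $1$ under $\mathsf P_0$ and drift $-a_j$ under $\mathsf P_j$. For $0\le n\le N$ and $T\ge1$, define
$$
W_n^T(w):=\inf\sum_{j=1}^N\Big\{b(\xi_j-\xi_{j-1})\,\mathsf E_0[\sigma_j\wedge T]+Kw_j\,\mathsf P_j(\sigma_j\le T)\Big\}.
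$$
The infimum is over stopping times $\sigma_1\ge\dots\ge\sigma_N$ of $\widehat S$ with $\sigma_j=0$ for $j>n$. It does not depend on $M$, and it is Lipschitz in $w$, uniformly in $T$.

**Proposition 6.1.** *The limit $W_n:=\lim_{T\to\infty}W_n^T$ exists. For every $\xi\in(\xi_n,\xi_{n+1})$, we have $\mathcal R_M(\xi,w)\to W_n(w)$, locally uniformly in $w$.*

*Proof.* Let the weights converge to $w$ as $M\to\infty$. It suffices to show that
$$
W_n^T(w)\le\liminf_M\mathcal R_M\le\limsup_M\mathcal R_M\le W_n^T(w)+O(T^{-1/2}).
$$
Fix a small $\delta>0$ with $\xi_n+\delta<\xi<\xi_{n+1}-\delta$.

*Step 1. Lower bound.* Take any control, and let $\tau$ be the time of its first order. Put
$$
t_j:=\tau\wedge\inf\{t:\ x+P_t<(\xi_j-\delta)\ell\},\qquad \sigma_j:=M^2t_j .
$$
These times are admissible for $W_n^T$. By (6.2), for large $M$,
$$
(X_t-u_0)^+\ge\ell\sum_j(\xi_j-\xi_{j-1})\mathbf 1_{\{t<t_j\}}-2\delta\ell-|S_t| .
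$$
Integrating over $[0,T/M^2]$ shows that the holding term contributes at least
$$
b\sum_j(\xi_j-\xi_{j-1})\mathsf E_0[\sigma_j\wedge T]-2b\delta T-o(1) \tag{6.5}
$$
to $\varepsilon^{-1}r_0$. All error terms in this step are uniform over controls.

Let $\theta_j$ be the time at which $S$ hits $-(\xi_j-\delta)\ell$. On $\{t_j\le T/M^2<\theta_j\}$, the constraint $X\ge0$ forces $\tau\le\theta_j$. By (6.1), the $\mathcal F_\tau$-measurable event
$$
G_j:=\{\sigma_j\le T,\ \tau\le1/M,\ X_{\tau-}\le1,\ L^j_\tau\le M^{7/2-\delta}\}
$$
therefore satisfies $\mathsf P_j(G_j)\ge\mathsf P_j(\sigma_j\le T)-o(1)$. Split it into $G_j'$, where $X_\tau\le M^{(1-\delta)/2}$, and the remainder $G''_j$.

On $G'_j$, the order is too small for scenario $j$. By (6.3), its order term is at least $K-cM^{-\delta/2}$. Hence $r_j\ge K\,\mathsf P_j(G'_j)-o(1)$.

On $G_j''$, the order is too large for scenario $0$. By (6.2), its order term is at least $\frac\kappa2M^{(1-\delta)/2}$. Also $\mathsf P_0(G_j'')\ge M^{-7/2+\delta}\mathsf P_j(G_j'')$. So for large $M$, the first order contributes at least
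$$
\frac{\kappa M^{\delta/2}}{4\log M}\max_j\mathsf P_j(G_j'')\ \ge\ K\sum_jw_j\mathsf P_j(G_j'')
$$
to $\varepsilon^{-1}r_0$. Add these bounds to (6.5), let $M\to\infty$, and then let $\delta\to0$.

*Step 2. Construction of a control.* Take times $\sigma_j$ that are $1/T$-optimal for $W^T_n(w)$. Since $W_n^T\le K\sum_jw_j$, we have $\mathsf P_0(\sigma_j>T)=O(1/T)$. On $\{\sigma_j>T\}$, replace $\sigma_j$ by the first time after $T$ at which $\widehat S-\widehat S_T=\sqrt T$. The new times $\sigma_j'$ are still ordered, and they have all moments under $\mathsf P_0$. Moreover,
$$
\mathsf E_0\sigma_j'\le\mathsf E_0[\sigma_j\wedge T]+O(T^{-1/2}),\qquad \mathsf P_j(\sigma_j'<\infty)\le\mathsf P_j(\sigma_j\le T)+e^{-2a_j\sqrt T}. \tag{6.6}
$$

Put $t_j:=\sigma_j'/M^2$ and $t_{N+1}:=0$. Until the first time $\zeta$ at which $X=0$, act as follows:

- on $[t_{j+1},t_j)$, keep $x+P_t=(\xi_j+\delta)\ell$;
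- from $t_1$ on, dispose of everything above $u_0$.

At time $\zeta$, order $y_i$ if $L^i_\zeta=\max_jL^j_\zeta\ge M^{7/2}$, and order $M^{-1/2}$ otherwise. Then stay idle.

We follow this rule until the time $\theta$, defined as the earliest of:

- the time $\ell^2$;
- the first $t\le T/M^2$ with $S_t=-\delta\ell$;
- the first return of $X$ to zero after $\zeta$.

Up to $\theta$, every disposal leaves $X\ge u_0$.

Gaussian tail bounds give $\mathsf P_i(\theta<\ell^2)\le e^{-c(\log M)^2}$ for all $i$ and large $M$. A bound of the same form holds for the probability that the atom nearest to $S_{\ell^2}/\ell^2$ is not the true drift. It therefore holds for the expected posterior mass outside the most likely atom at time $\theta$. By Lemma 3.1(iii) and dynamic programming, the time after $\theta$ adds $o(1)$ to $\mathcal R_M$. It remains to estimate the regrets on $[0,\theta]$.

*Step 3. Regret under $\mathsf P_0$.* The disposal term is zero. Before $\zeta$,
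$$
(X_t-u_0)^+\le\ell\sum_j(\xi_j-\xi_{j-1})\mathbf 1_{\{t<t_j\}}+(2\delta\ell+|S_t|)\mathbf 1_{\{t<t_1\}} .
$$
This contributes at most $b\sum_j(\xi_j-\xi_{j-1})\mathsf E_0\sigma'_j+2b\delta\,\mathsf E_0\sigma_1'+o(1)$ to $\varepsilon^{-1}r_0$.

Let $\overline S$ be the running maximum of $S$. For $X$ to reach zero, $\overline S-S$ must reach $u_0$. The process $e^{2M(\overline S-S)}-2M\overline S$ is a local martingale under $\mathsf P_0$, so
$$
\mathsf P_0(\zeta\le\theta)\le e^{-2Mu_0}\big(1+2M\,\mathsf E_0\overline S_{\ell^2}\big)=M^{-3+o(1)} .
$$
The small order causes a conditional regret $O(M^{-1/2})$, including the subsequent holding term. A large order causes a conditional regret $O(\sqrt M)$. By the maximal inequality for the martingales $L^j$, a large order has probability at most $NM^{-7/2}$. Together, the two cases add $O(M^{-3})=o(\varepsilon)$ to $r_0$.

*Step 4. Regret under $\mathsf P_j$.* The holding term is $O(\ell^2\sqrt M)$. The disposal term is $O(\ell)$, because $|v_j'|\le\kappa+1$ and at most $x+\overline S_\theta$ units are discarded. By (6.3), the order term is bounded. It is at most $K$ for the small order, and it is zero for the order $y_j$.

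By (6.1), with probability tending to one, $\zeta$ is of order $M^{-2}\log M$ and $L^j_\zeta$ is the largest of the densities. On $\{\sigma_j'=\infty\}$ we also have $S_\zeta\le-(\xi_j+\delta)\ell$. On this event, therefore, $L^j_\zeta\ge M^{7/2}$ outside a set of vanishing probability. Hence
$$
r_j\le K\,\mathsf P_j(\sigma_j'<\infty)+o(1).
$$
Combine this with Step 3 and (6.6), and let $\delta\to0$. ∎

For $\xi>3/2$ and large $M$, the value $v_0(\xi\ell)$ does not depend on $\xi$. The values $v_j(\xi\ell)$ vary by $O(\ell)$. Hence (6.4) gives, locally uniformly in $w$,
$$
\varepsilon^{-1}\big(V(\xi\ell,\nu_M^w)-V(\xi'\ell,\nu^w_M)\big)\to W_n(w)-W_{n'}(w) \tag{6.7}
$$
for $\xi\in(\xi_n,\xi_{n+1})$ and $\xi'\in(\xi_{n'},\xi_{n'+1})$.

### 6.3. From the limit to the exact policy

By (6.7), the value is nearly constant between consecutive levels $\xi_n\ell$. We now show that it is exactly constant on compact parts of these gaps.

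**Proposition 6.2.** *Fix $w$ and $\xi_n<p_0<p_1<\xi_{n+1}$. For large $M$, $V(\cdot,\nu^w_M)$ is constant on $[p_0\ell,p_1\ell]$. Every optimal control started in this interval has $X_0<p_0\ell$.*

*Proof.* We use the time scale of $\widehat S$. Let $Z_t:=(t,\widehat S_t)$ and $Q_k:=[0,k]\times[-k,k]$. At $z=(t,s)$, the posterior is $\nu_M^{w(z)}$, where
$$
w_j(z)=w_j\,e^{-(1+a_j)s+(1-a_j^2)t/2}.
$$
Define
$$
F(z,p):=\varepsilon^{-1}V\big(p\ell+s/M,\nu_M^{w(z)}\big),\qquad\Delta(z;p,p'):=F(z,p)-F(z,p').
$$
Fix $\underline p\in(\xi_n,p_0)$. By (6.7) and monotonicity in $x$, we have $\Delta(\cdot\,;\underline p,p_1)\to0$ uniformly on $Q_2$.

*Step 1. A comparison.* Let $\underline p\le p<p'\le p_1$, and let $\theta$ be the exit time of $Z$ from $Q_1$ or from $Q_2$. Take a control $P$ from the state $(z,p')$, with cost $J(P)$. Let
$$
Y_t:=p\vee\Big(p'+\ell^{-1}\min\big\{0,\inf_{r\le t}P_r\big\}\Big).
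$$
From the state $(z,p)$, use the following control. Stay idle until the first time at which $p'\ell+P\le p\ell$, and then join the other path by a disposal. If this has not happened by time $\theta$, continue nearly optimally from $\theta$. This keeps the stock nonnegative when $M$ is large.

In the second case, replace the orders placed by $P$ up to $\theta$ by a single order at $\theta$, from the level $Y_\theta$. This shows that those orders and the continuation of $P$ together cost at least the discounted value of $\varepsilon F(Z_\theta,Y_\theta)$. Up to $\theta$, the discount factor lies in $[\frac12,1]$. Therefore
$$
F(z,p)-\varepsilon^{-1}J(P)\le\mathsf E_z\Big[\Delta(Z_\theta;p,Y_\theta)-\frac b2\int_0^\theta(Y_t-p)\,dt\Big]. \tag{6.8}
$$

*Step 2. A level at which extra stock has small value.* Let $z\in Q_1$, and let $\theta$ be the exit time from $Q_2$. The process $\widehat S$ is a mixture of Brownian motions with fixed drifts. So the law of $Z_\theta$ has a density with respect to length on $\partial Q_2$, bounded by a constant $c$ independent of $z$ and $M$. Taking the infimum of $J(P)$ in (6.8) gives
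$$
\sup_{Q_1}\Delta(\cdot\,;p,p')\le\Phi(p')-\Phi(p),\qquad\text{where }\ \Phi(p):=c\int_{\partial Q_2}\Delta(\cdot\,;\underline p,p).
$$

The function $\Phi$ is nondecreasing, and $\Phi(p_1)\to0$. Fix $\gamma>0$. Consider the points $p$ for which $\Phi(p')-\Phi(p)>\gamma(p'-p)$ for some $p'\in(p,p_1]$. By the weak-type maximal inequality for monotone functions, they form a set of measure $O(\Phi(p_1)/\gamma)$. So for large $M$ there is $p\in[\underline p,p_0)$ with
$$
\Delta(z;p,p')\le\gamma(p'-p)\qquad\text{for all }z\in Q_1,\ p'\in[p,p_1]. \tag{6.9}
$$

*Step 3. Conclusion.* Now start from $z=0$, and let $\theta$ be the exit time from $Q_1$. The process $\chi_t:=t+\widehat S_t^2$ is nonnegative, with $\chi_0=0$ and $\chi_\theta\ge1$. Before $\theta$, its drift is bounded by a constant $c_1$ independent of $M$. Since $Y$ is nonincreasing, the product rule gives
$$
\mathsf E[Y_\theta-p]\le\mathsf E\big[(Y_\theta-p)\chi_\theta\big]\le c_1\,\mathsf E\int_0^\theta(Y_t-p)\,dt .
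$$
Choose $\gamma:=b/(4c_1)$. By (6.8) and (6.9), every control from a level $p'\in(p,p_1]$ satisfies
$$
\varepsilon^{-1}J(P)\ge F(0,p)+\frac b4\,\mathsf E\int_0^\theta(Y_t-p)\,dt .
$$
Since $F(0,p')\le F(0,p)$, it follows that $F(0,p')=F(0,p)$. For an optimal control, the integral must vanish. By right-continuity, this means that $X_0\le p\ell$. ∎

**Theorem 6.3.** *Assume (B), and let $\frac32<\xi_1<\dots<\xi_N\le\frac74$ be arbitrary. There is $A>0$ such that the following hold for every small $\delta>0$ and all sufficiently large $M$. Let $\nu:=\nu_M^{(A,\dots,A)}$ and*
$$
I_n:=\big[(\xi_n+\delta)\ell,\ (\xi_{n+1}-\delta)\ell\big],\qquad0\le n\le N .
$$

- *(i) $V(\cdot,\nu)$ is constant on each $I_n$, and the $N+1$ constants are strictly decreasing in $n$.*
- *(ii) Every optimal control from $x\in I_n$ disposes at time zero, down to a level below $(\xi_n+\delta)\ell$. For $n\ge1$, this level is above $(\xi_n-\delta)\ell$.*
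- *(iii) No band policy for $\nu$ is optimal.*

*Proof of (i).* Choose $h$ with $\sum_je^{-2a_jh}\le\frac12$. In $W_n^T$, let $\sigma_1=\dots=\sigma_n$ be the time at which $\widehat S$ hits $h$. Its mean under $\mathsf P_0$ is $h$, and it is finite with $\mathsf P_j$-probability $e^{-2a_jh}$. Thus, for $n\ge1$,
$$
W_n\le\frac{bh}4+KA\Big(N-n+\frac12\Big),\qquad W_{n-1}\ge KA(N-n+1).
$$
For $A>bh/(2K)$, we obtain $W_0>\dots>W_N$. The claim follows from (6.7) and Proposition 6.2.

*Proof of (ii).* The upper bound is Proposition 6.2. An optimal disposal satisfies $V(X_0,\nu)=V(x,\nu)$. By (i) and monotonicity, this excludes $X_0\le(\xi_n-\delta)\ell$.

*Proof of (iii).* By (ii), an optimal band policy would have $u(0,0)\le\min I_0$. Then $V(\cdot,\nu)$ would be constant above that level, contrary to (i). ∎

**Remark 6.4.** For $N=1$, the theorem gives two-point priors on $\{M,-aM\}$ for every $a$ with
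$$
\frac{4-\sqrt7}3<a<\frac{4+\sqrt7}3 .
$$
A manager with stock slightly below $\xi_1\ell$ should cut it to about $\frac32\ell$. A manager with the same belief and stock slightly above $\xi_1\ell$ should keep almost all of it. In the high-demand scenario, only the second has enough stock to learn the trend before reordering, and so to save one setup cost.
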